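# Existence and density of stationary Pareto minimizers in set-valued optimization with equilibrium constraints under Palais-Smale conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study set-valued optimization problems with equilibrium constraints $0\in G(x)+Q(x)$ in Asplund spaces ordered by a closed, convex, and pointed cone. An example shows that the existence theorem of Bao and Mordukhovich (2007) needs the feasible set to be closed. We assume this closedness, a lower bound on the cost, an order completeness property of its values, and a Palais-Smale condition. We prove that every feasible value is then dominated, up to an arbitrarily small error, by a Pareto minimizer satisfying an exact multiplier rule. No interiority or normal compactness is imposed on the cone or on the data. For the unperturbed problem the rule requires an error bound, which is weaker than the earlier qualification and normal compactness conditions. If the constraints may be slightly translated, and our assumptions hold for the translated family, then no qualification is needed and the rule holds with Fréchet coderivatives. For upper semicontinuous compact-valued costs, Pareto values are approximated in norm.

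*Keywords:* variational analysis, set-valued optimization, equilibrium constraints, Palais-Smale condition, Pareto minimizers, multiplier rules

*MSC 2020:* 49J52, 49J53, 90C29, 90C33

## 1. Introduction

Equilibrium constraints of the form $0\in G(x)+Q(x)$, with $G,Q\colon X\rightrightarrows Y$, go back to Robinson's generalized equations [18]. Allowing both mappings to be set-valued covers set-valued variational inequalities and optimality systems of nonsmooth programs. Bao and Mordukhovich [2] studied the corresponding *set-valued optimization problem with equilibrium constraints* (SOPEC)

$$\text{minimize } F(x)\quad\text{subject to}\quad 0\in G(x)+Q(x),\quad x\in\Omega,\tag{1.1}$$

where $F\colon X\rightrightarrows Z$ and $Z$ is ordered by a cone $\Theta$.

Their existence result [2, Theorem 3.4] asserts that (1.1) has a *weak* minimizer when $\operatorname{int}\Theta\ne\emptyset$. It assumes a Palais-Smale condition, together with qualification and sequential normal compactness (SNC) conditions at all feasible points. If the latter conditions hold at a local minimizer $(x,z)$ for some $y\in G(x)\cap(-Q(x))$, and if $\Theta$ is SNC, then [2, Theorem 4.3] gives the rule

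$$0\in\partial_NF(x,z)+D_N^*G(x,y)(y^*)+D_N^*Q(x,-y)(y^*)+N(x;\Omega).\tag{1.2}$$

Neither theorem applies to the positive cones of $\ell^2$ or $L^2[0,1]$.

Relative Pareto minimizers were later obtained in [4] for cones with nonempty relative interiors. For the existence of Pareto minimizers in finite dimensions, see [15], [16]. For general cones there are fuzzy multiplier rules [10], [19], rules for approximate solutions [12], and exact rules under a closedness condition on a cone generated by the image set [5]. Theorems of the Arrow-Barankin-Blackwell type [1], [8], [11] approximate Pareto points by properly efficient ones. They offer another route to multipliers when the cone has a base and the image set has suitable compactness properties.

Our goal is to produce *exact Pareto minimizers with exact multipliers* for arbitrary closed, convex, and pointed cones. To treat the qualification conditions as well, we embed (1.1) into the family

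$$\text{minimize } F(x)\quad\text{subject to}\quad v\in G(x+b)+Q(x+c),\quad x+a\in\Omega.\tag{1.3}$$

Here $p=(a,b,c,v)$ ranges over a chosen closed subspace $\Pi$ of $P:=X^3\times Y$.

The main result is Theorem 4.2. It assumes the closedness, boundedness, and order conditions (A1)–(A3) of Section 3 and a Palais-Smale condition for the chosen family. It states that every feasible value is approximately dominated by stationary Pareto minimizers with nearby parameters in $\Pi$. Three choices of $\Pi$ are of particular interest.

- For $\Pi=\{0\}$, the hypotheses behind [2, Theorem 3.4] and closedness of the feasible set give Pareto minimizers satisfying (1.2) with the smaller mixed subdifferential. The cone need not be solid or SNC. An error bound at one $y$ for each feasible pair $(x,z)$ replaces the qualification and SNC conditions.
- For $\Pi=P_Y:=\{0\}^3\times Y$, only the right-hand side moves. For models with Lipschitzian $F$ and $G$ and constraints on the controls only, the rule holds with mixed coderivatives and without qualification.
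- For $\Pi=P$, the rule holds with Fréchet coderivatives and without any qualification, SNC, or Lipschitz assumption.

Closedness of the feasible set cannot be omitted (Example 3.1). The rule may also fail at most Pareto minimizers (Example 4.5).

Several ideas used below are borrowed. In scalar problems, subgradients of the value function are known to give multipliers for a dense set of perturbations [9, Chapter 3]. We apply this idea to the scalarizing function of [13] and then transport the resulting normals down to Pareto points. Restricting the Palais-Smale condition to a sublevel follows [16], and combining compactness with Zorn's lemma is classical [7]. Error bounds as qualification conditions are studied in [14], and implicit variables such as $y$ in [6].

Section 2 collects the tools we need. Section 3 treats existence, first under geometric and then under equilibrium constraints. Section 4 derives the multiplier rules in the same order.

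## 2. Tools of variational analysis

All primal spaces are Asplund, and products carry the sum norm. Closed subspaces and finite products of Asplund spaces are Asplund, and bounded sequences in their duals have weak* convergent subsequences. The cone $\Theta\neq\{0\}$ is closed, convex, and pointed. We write $z\le u$ if $u-z\in\Theta$ and put
$$\Theta^+:=\{z^*\in Z^*:\langle z^*,\theta\rangle\ge0\text{ for all }\theta\in\Theta\}.$$

The *Fréchet normal cone* $\hat N(w;C)$ at $w\in C$ consists of those $w^*$ for which $\langle w^*,w'-w\rangle\le o(\|w'-w\|)$ as $w'\to w$ in $C$. The Fréchet normal cone to a product is the product of the Fréchet normal cones. The *limiting normal cone* $N(w;C)$ consists of the weak* limits of sequences $w_k^*\in\hat N(w_k;C)$ with $w_k\to w$. The set $C$ is *SNC* at $w$ if every such sequence that is weak* null is norm null.

For $H\colon X\rightrightarrows Y$, the *Fréchet* and *normal coderivatives* are
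$$\hat D^*H(x,y)(y^*):=\{x^*:(x^*,-y^*)\in\hat N((x,y);\operatorname{gph}H)\},$$
$$D_N^*H(x,y)(y^*):=\{x^*:(x^*,-y^*)\in N((x,y);\operatorname{gph}H)\}.$$
The *mixed coderivative* $D_M^*H$ is defined like $D_N^*H$, except that the $Y^*$-components of the approximating normals must converge in norm. Thus $\hat D^*H\subset D_M^*H\subset D_N^*H$.

Let $\mathcal E_F(x):=F(x)+\Theta$ and $\operatorname{epi}F:=\operatorname{gph}\mathcal E_F$. Following [2], [3], let $\partial_NF(x,z)$ and $\partial_MF(x,z)$ be the unions of $D_N^*\mathcal E_F(x,z)(z^*)$ and $D_M^*\mathcal E_F(x,z)(z^*)$, respectively, over unit vectors $z^*\in\Theta^+$. Put $\partial_M^\infty F(x,z):=D_M^*\mathcal E_F(x,z)(0)$.

The mapping $F$ is *partially SNEC* at $(x,z)$ if $\|x_k^*\|\to0$ whenever $(x_k^*,z_k^*)$ are Fréchet normals to $\operatorname{epi}F$ at points tending to $(x,z)$, with $x_k^*\to0$ weak* and $\|z_k^*\|\to0$.

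A mapping $H$ is *Lipschitz-like* around $(x,y)$ if there are $l\ge0$ and a neighborhood $V$ of $y$ such that $H(x')\cap V\subset H(x'')+l\|x'-x''\|\mathbb B$ for all $x',x''$ near $x$. Here $\mathbb B$ is the closed unit ball. The mapping $H$ is *upper semicontinuous with compact values* if, whenever $x_k\to x$ and $y_k\in H(x_k)$, a subsequence of $\{y_k\}$ converges to a point of $H(x)$.

We use three known facts; see [17, Theorem 2.26, Theorem 2.33, and Corollary 2.29]. In the first two, $C$ is closed and $\varphi$ is convex and Lipschitz continuous.

**(F1)** *Ekeland's principle.* If $\varphi$ is bounded below on $C$, $w_0\in C$, and $\gamma>0$, then there is $w\in C$ that satisfies $\varphi(w)+\gamma\|w-w_0\|\le\varphi(w_0)$ and minimizes $\varphi+\gamma\|\cdot-w\|$ on $C$.

**(F2)** *Fabian's fuzzy sum rule.* If $\bar w$ is a local minimizer of $\varphi$ on $C$ and $\varepsilon>0$, then there are points $w\in C$ and $w'$ within $\varepsilon$ of $\bar w$ such that $\operatorname{dist}(0,\hat N(w;C)+\partial\varphi(w'))<\varepsilon$.

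**(F3)** *Density of subgradients.* If $\psi$ is proper, lower semicontinuous, and finite at $\bar w$, then there are $w_k\to\bar w$ with $\psi(w_k)\to\psi(\bar w)$ at which $\psi$ has Fréchet subgradients $w_k^*$. That is, $\psi(w)\ge\psi(w_k)+\langle w_k^*,w-w_k\rangle+o(\|w-w_k\|)$ as $w\to w_k$.

**Lemma 2.1** (transport of Fréchet normals). *Let $\Phi(w)=Bw+h$ be a continuous affine mapping with $\Phi(C)\subset C'$. Then $B^*\hat N(\Phi(w);C')\subset\hat N(w;C)$ for every $w\in C$.*

*Proof.* If $n\in\hat N(\Phi(w);C')$ and $w'\to w$ in $C$, then
$$\langle B^*n,w'-w\rangle=\langle n,\Phi(w')-\Phi(w)\rangle\le o(\|w'-w\|).\qquad\square$$

## 3. Existence of Pareto minimizers to SOPECs

Let $\operatorname{Min}\Lambda$ denote the set of minimal points of $\Lambda\subset Z$. For a problem with feasible set $S$, a pair $(x,z)$ is a *(Pareto) minimizer* if $x\in S$ and $z\in F(x)\cap\operatorname{Min}F(S)$. We then call $z$ a *Pareto value*. A set is *quasibounded from below* if it lies in $M+\Theta$ for some bounded set $M$.

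We first recall the hypotheses of [2, Theorem 3.4]. For all $x\in\Omega$, $z\in F(x)$, $y\in G(x)\cap(-Q(x))$, and $y^*\in Y^*$, that theorem requires

$$(-\partial_M^\infty F(x,z))\cap\big(D_N^*G(x,y)(y^*)+D_N^*Q(x,-y)(y^*)+N(x;\Omega)\big)\subset\{0\},\tag{3.1}$$

$$\left[\begin{array}{l}a^*\in N(x;\Omega),\ \ b^*\in D_N^*G(x,y)(y^*),\\ c^*\in D_N^*Q(x,-y)(y^*),\ \ a^*+b^*+c^*=0\end{array}\right]\Longrightarrow(a^*,b^*,c^*,y^*)=0.\tag{3.2}$$

It also requires at least three of the following four properties at the corresponding points:

$$F\text{ is partially SNEC};\quad\Omega\text{ is SNC};\quad\operatorname{gph}G\text{ is SNC};\quad\operatorname{gph}Q\text{ is SNC}.\tag{3.3}$$

Its Palais-Smale condition asks that $\{x_k\}\subset\Omega$ have a convergent subsequence whenever $z_k\in F(x_k)$ is quasibounded from below, $y_k\in G(x_k)\cap(-Q(x_k))$, $\|x_k^*\|\to0$, and

$$x_k^*\in\partial_NF(x_k,z_k)+D_N^*G(x_k,y_k)(y_k^*)+D_N^*Q(x_k,-y_k)(y_k^*)+N(x_k;\Omega).\tag{3.4}$$

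Through [2, Theorem 3.2], the proof uses quasiboundedness of the feasible values and the property

$$\operatorname{Min}F(x)\text{ is compact and }F(x)\subset\operatorname{Min}F(x)+\Theta\text{ for all feasible }x.\tag{3.5}$$

These assumptions do not suffice, even when all the data are closed.

**Example 3.1** (nonclosed feasible set). Let $X=Y=Z=\Omega=\mathbb R$, $\Theta=\mathbb R_+$, $F(x)=\{e^x\}$, and $Q\equiv\mathbb R$. Let $G(x)=\{1/x\}$ for $x>0$ and $G(x)=\emptyset$ otherwise. All graphs are closed.

The set $D_N^*Q(x,-y)(y^*)$ is empty unless $y^*=0$, and for $y^*=0$ both coderivatives equal $\{0\}$. Hence (3.1)–(3.3) and (3.5) hold. Inclusion (3.4) forces $x_k^*=e^{x_k}>1$, so the Palais-Smale condition holds vacuously. However, the feasible set is $(0,\infty)$, and there is no weak minimizer.

The proof in [2] minimizes over pairs $(x,y)$. Condition (3.4) controls neither the points $y_k$ nor a small mismatch between the multipliers of $G$ and $Q$.

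We now start with *geometric constraints*. Given an Asplund space $\Pi$ and a mapping $S\colon\Pi\rightrightarrows X$, consider the problems

$$\text{minimize }F(x)\quad\text{subject to}\quad x\in S(p).\tag{3.6}$$

Put
$$E:=\{(x,p,z):x\in S(p),\ z\in F(x)+\Theta\},\qquad A:=\{(p,z):z\in F(S(p))+\Theta\}.$$
Our standing assumptions are the following.

**(A1)** The set $E$ is closed.

**(A2)** There are fixed $e^*\in\Theta^+$, $\xi\in\Theta$, and $m\in\mathbb R$ such that $\langle e^*,\xi\rangle=1$ and $\langle e^*,z\rangle\ge m$ for all $(p,z)\in A$.

**(A3)** For each $x\in S(\Pi)$, every nonempty chain in $F(x)+\Theta$ has a lower bound in $F(x)$.

Assumption (A1) holds if $\operatorname{epi}F$ and $\operatorname{gph}S$ are closed. If $F(S(\Pi))$ is quasibounded from below, then (A2) holds for every $e^*\in\Theta^+$ that does not vanish on $\Theta$. Such functionals exist by separation. Property (3.5) implies (A3), because along a chain the sets $\operatorname{Min}F(x)\cap(z-\Theta)$ are nested, nonempty, and compact. The same argument applies when $F(x)$ is compact.

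The set $E$ is invariant under adding $(0,0,\theta)$ with $\theta\in\Theta$. Lemma 2.1 therefore shows that every Fréchet normal $(x^*,p^*,-z^*)$ to $E$ has $z^*\in\Theta^+$, and that

$$\hat N((x,p,u);E)\subset\hat N((x,p,z);E)\quad\text{if }(x,p,z)\in E\text{ and }z\le u.\tag{3.7}$$

Write $d_z(u):=\operatorname{dist}(u,z-\Theta)$. This function is convex, Lipschitz continuous, and nondecreasing with respect to $\le$. Hence its subgradients lie in $\Theta^+$.

**Definition 3.2** (Palais-Smale condition under geometric constraints). A *PS sequence at* $(p,z)$ consists of triples $(x_k,p_k,z_k)$ with $x_k\in S(p_k)$ and $z_k\in F(x_k)$ that admit normals $(x_k^*,p_k^*,-z_k^*)\in\hat N((x_k,p_k,z_k);E)$ satisfying

$$\|p_k-p\|+d_z(z_k)+\|x_k^*\|+\operatorname{dist}(z_k^*,e^*+\Theta^+)\to0.\tag{3.8}$$

The *Palais-Smale condition holds at* $(p,z)$ if $\{x_k\}$ has a convergent subsequence for every such sequence.

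If $z'\le z$, every PS sequence at $(p,z')$ is one at $(p,z)$. Thus the condition at $(p,z)$ implies the condition at $(p,z')$.

**Theorem 3.3** (existence of minimizers under geometric constraints). *Assume (A1)–(A3), and let the Palais-Smale condition hold at $(p,z_0)\in\operatorname{cl}A$. Then problem (3.6) with parameter $p$ has a minimizer $(\bar x,\bar z)$ with $\bar z\le z_0$.*

*Proof.* We first construct a PS sequence at any $(p,z)\in\operatorname{cl}A$. The convex Lipschitz function
$$\varphi_k(x,q,u):=\langle e^*,u\rangle+k\|q-p\|+k\,d_z(u)$$
is at least $m$ on $E$, and its infimum on $E$ is at most $\langle e^*,z\rangle$. Its subgradients belong to $\{0\}\times\Pi^*\times(e^*+\Theta^+)$.

Apply (F1) with $\gamma=1/k$, starting from a point of $E$ where $\varphi_k<\langle e^*,z\rangle+1$. Then apply (F2) with a sufficiently small $\varepsilon\le1/k$. We obtain $(x_k,p_k,u_k)\in E$ and a Fréchet normal $(x_k^*,p_k^*,-z_k^*)$ at this point such that
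$$\varphi_k(x_k,p_k,u_k)<\langle e^*,z\rangle+1,\qquad\|x_k^*\|\le\frac2k,\qquad\operatorname{dist}(z_k^*,e^*+\Theta^+)\le\frac2k.$$
The first inequality gives
$$\|p_k-p\|+d_z(u_k)\le\frac{\langle e^*,z\rangle+1-m}{k}.$$
Choose $z_k\in F(x_k)$ with $z_k\le u_k$. By (3.7) and the monotonicity of $d_z$, the triples $(x_k,p_k,z_k)$ form a PS sequence at $(p,z)$.

Now let $Z_0:=\{z\le z_0:(p,z)\in\operatorname{cl}A\}$. For $z\in Z_0$, let $K(z)$ be the set of limits of $\{x_k\}$ over those PS sequences at $(p,z)$ for which $\{x_k\}$ converges. This set is nonempty by the Palais-Smale condition. Moreover, $K(z')\subset K(z)$ when $z'\le z$.

The set $K(z)$ is compact. Indeed, let $x^j\in K(z)$ for $j\in\mathbb N$. From a sequence defining $x^j$, select a term whose first component is within $1/j$ of $x^j$ and for which the sum in (3.8) is less than $1/j$. The selected terms form a PS sequence. Hence a subsequence of their first components, and therefore of $\{x^j\}$, converges to a point of $K(z)$.

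Furthermore, $x\in K(z)$ implies $(x,p,z)\in E$. To see this, take a defining sequence, choose $\theta_k\in\Theta$ with $z_k+\theta_k\to z$, and use (A1).

Let $C$ be a nonempty chain in $Z_0$. The nested compact sets $K(z)$, $z\in C$, have a common point $x$. Then $x\in S(p)$ and $C\subset F(x)+\Theta$. By (A3), $C$ has a lower bound in $F(x)$, and this bound belongs to $Z_0$.

Zorn's lemma gives a minimal element $\bar z$ of $Z_0$. Take $\bar x\in K(\bar z)$. Some point of $F(\bar x)$ lies below $\bar z$, and by minimality it equals $\bar z$. Every feasible value below $\bar z$ belongs to $Z_0$ and so equals $\bar z$ as well. $\square$

We turn to *equilibrium constraints*. In all statements on SOPECs, the sets $\operatorname{epi}F$, $\Omega$, $\operatorname{gph}G$, and $\operatorname{gph}Q$ are closed, $\Pi$ is a closed subspace of $P$, and $S(p)$ is the feasible set of (1.3). In this setting (A1) is automatic if $G$ is upper semicontinuous with compact values.

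Decouple the data by putting
$$\Gamma:=\operatorname{epi}F\times\Omega\times\operatorname{gph}G\times\operatorname{gph}Q.$$
For points $w=(x_0,u;\,x_1;\,x_2,y_2;\,x_3,y_3)$ of the ambient space, define the linear operators
$$Lw:=(x_1-x_0,\ x_2-x_0,\ x_3-x_0,\ y_2+y_3),\qquad Tw:=(x_0,Lw,u).$$
Then $E=T(\Gamma\cap L^{-1}\Pi)$. For $p^*=(a^*,b^*,c^*,-y^*)\in P^*$ we have

$$T^*(x^*,p^*,-z^*)=(x^*-a^*-b^*-c^*,-z^*;\ a^*;\ b^*,-y^*;\ c^*,-y^*).\tag{3.9}$$

Let $(x,p,z)\in E$ and $y\in G(x+b)\cap(v-Q(x+c))$. The point
$$w(y):=(x,z;\ x+a;\ x+b,y;\ x+c,v-y)$$
lies in $\Gamma$, and $Tw(y)=(x,p,z)$. We are interested in the inclusion

$$x^*\in D^*\mathcal E_F(x,z)(z^*)+D^*G(x+b,y)(y^*)+D^*Q(x+c,v-y)(y^*)+N(x+a;\Omega).\tag{3.10}$$

Its meaning depends on $\Pi$ as follows.

- If $\Pi=P$, all four constructions are the Fréchet ones.
- If $P_Y\subset\Pi\ne P$, all three coderivatives are mixed.
- Otherwise, the coderivative of $\mathcal E_F$ is mixed and those of $G$ and $Q$ are normal.

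In the last two cases $N$ is the limiting normal cone.

**Definition 3.4** (qualified points and residual pairs). A point $y\in G(x+b)\cap(v-Q(x+c))$ is *qualified* at $(x,p,z)\in E$ if there is $\kappa>0$ such that

$$\operatorname{dist}(Tw,E)\le\kappa\operatorname{dist}(Lw,\Pi)\quad\text{for all }w\in\Gamma\text{ near }w(y).\tag{3.11}$$

A pair $(x^*,z^*)\in X^*\times\Theta^+$ is a *residual pair* at $(x,p,z)$ if, for every qualified $y$, inclusion (3.10) holds with some $y^*\in Y^*$.

Estimate (3.11) bounds the distance in $(x,p,z)$ only. The nearby feasible point may use a value of the implicit variable far from $y$.

**Lemma 3.5** (decomposition of normals). *If $(x^*,q^*,-z^*)\in X^*\times\Pi^*\times Z^*$ is a Fréchet normal to $E$ at $\omega=(x,p,z)$, then $(x^*,z^*)$ is a residual pair at $\omega$.*

*Proof.* We already know that $z^*\in\Theta^+$. If $\Pi=P$, then $T(\Gamma)=E$, and Lemma 2.1 gives $T^*(x^*,q^*,-z^*)\in\hat N(w(y);\Gamma)$. By (3.9) and the product formula, this yields (3.10) in the Fréchet form.

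Now let $\Pi\neq P$, and fix a qualified $y$. Extend $q^*$ to $p_0^*\in P^*$ and put $\omega^*:=(x^*,p_0^*,-z^*)$. Fix $k\in\mathbb N$. For $\omega''\in E$ near $\omega$ and any $\omega'\in X\times P\times Z$, we have
$$\langle\omega^*,\omega'-\omega\rangle\le k^{-1}\|\omega''-\omega\|+\|\omega^*\|\,\|\omega'-\omega''\|.$$
Taking $\omega''$ almost nearest to $\omega'$ in $E$ shows that, for $\omega'$ near $\omega$,
$$\langle\omega^*,\omega'-\omega\rangle\le k^{-1}\|\omega'-\omega\|+(\|\omega^*\|+1)\operatorname{dist}(\omega',E).$$
Put $\ell:=\kappa(\|\omega^*\|+1)$. By (3.11), $w(y)$ is a local minimizer on $\Gamma$ of the convex function
$$w\mapsto-\langle\omega^*,Tw-\omega\rangle+k^{-1}\|Tw-\omega\|+\ell\operatorname{dist}(Lw,\Pi).$$

Subgradients of $\operatorname{dist}(\cdot,\Pi)$ lie in the unit ball of the annihilator $\Pi^\perp$. Hence (F2) gives $w_k\to w(y)$, $n_k\in\hat N(w_k;\Gamma)$, and $r_k^*\in\Pi^\perp$ with $\|r_k^*\|\le\ell$ such that
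$$\|n_k-T^*(x^*,p_0^*-r_k^*,-z^*)\|\to0.$$
Along a subsequence, $p_0^*-r_k^*$ converges weak* to some $p^*=(a^*,b^*,c^*,-y^*)$. Thus $n_k$ converges weak* to the vector (3.9), and its $Z^*$-component converges in norm. This proves (3.10) with the mixed coderivative of $\mathcal E_F$.

If $P_Y\subset\Pi$, the $Y^*$-component of $r_k^*$ vanishes. Both $Y^*$-components of $n_k$ then converge in norm, which gives the mixed coderivatives of $G$ and $Q$. $\square$

**Proposition 3.6** (sufficient conditions for qualification). *Let $(x,p,z)\in E$ and $y\in G(x+b)\cap(v-Q(x+c))$. Then $y$ is qualified in each of the following cases.*

(i) *$\Pi=P$.*

(ii) *$\Pi=P_Y$, $X=X_1\times X_2$, $\Omega=\Omega_1\times X_2$, the mapping $Q$ depends only on the second component, and $\mathcal E_F$ and $G$ are Lipschitz-like around $(x,z)$ and $(x,y)$, respectively.*

(iii) *$\Pi=\{0\}$, conditions (3.1) and (3.2) hold at $(x,y,z)$ for all $y^*$, and three of the properties (3.3) hold there.*

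*Proof.* Case (i) follows from $T(\Gamma)=E$.

In case (ii), take $w\in\Gamma$ near $w(y)$ and put
$$\delta:=\operatorname{dist}(Lw,\Pi)=\sum_{i=1}^3\|x_i-x_0\|.$$
Let $x'$ have the first component of $x_1$ and the second component of $x_3$. Then $x'\in\Omega$, $y_3\in Q(x')$, and $x'$ is within $\delta$ of both $x_0$ and $x_2$. With a common Lipschitz modulus $l$, choose $u'\in\mathcal E_F(x')$ and $y'\in G(x')$ within $l\delta$ of $u$ and $y_2$, respectively. The point $(x',(0,0,0,y'+y_3),u')$ belongs to $E$ and is within $2(1+l)\delta$ of $Tw$.

In case (iii), suppose that (3.11) fails. Since $E=T(\Gamma\cap\ker L)$, there are $w_k\to w(y)$ in $\Gamma$ with
$$k\|Lw_k\|<\operatorname{dist}(w_k,\Gamma\cap\ker L)\le\|w_k-w(y)\|.$$
By (F1), there is $w_k'\in\Gamma$ with $\|w_k'-w_k\|\le k\|Lw_k\|$ that minimizes $\|L\cdot\|+k^{-1}\|\cdot-w_k'\|$ on $\Gamma$. Consequently $Lw_k'\ne0$ and $w_k'\to w(y)$.

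Subgradients of a norm at nonzero points have norm one. Thus (F2) gives Fréchet normals $n_k$ to $\Gamma$ at points tending to $w(y)$, and unit vectors $p_k^*=(a_k^*,b_k^*,c_k^*,-y_k^*)$, such that
$$\|n_k-T^*(0,p_k^*,0)\|\to0.$$
We may assume that $p_k^*$ converges weak* to $p^*=(a^*,b^*,c^*,-y^*)$. The $Z^*$-component of $n_k$ is norm null, so (3.9) yields
$$-(a^*+b^*+c^*)\in\partial_M^\infty F(x,z),\qquad a^*\in N(x;\Omega),$$
$$b^*\in D_N^*G(x,y)(y^*),\qquad c^*\in D_N^*Q(x,-y)(y^*).$$
Condition (3.1) gives $a^*+b^*+c^*=0$, and then (3.2) gives $p^*=0$.

By (3.3), at least three of the four sequences
$$a_k^*+b_k^*+c_k^*,\qquad a_k^*,\qquad(b_k^*,y_k^*),\qquad(c_k^*,y_k^*)$$
are norm null. Any three of them force $\|p_k^*\|\to0$, a contradiction. $\square$

**Definition 3.7** (Palais-Smale condition for SOPECs). The *SOPEC Palais-Smale condition holds at* $(p,z)\in\Pi\times Z$ if $\{x_k\}$ has a convergent subsequence whenever $p_k\in\Pi$, $x_k\in S(p_k)$, $z_k\in F(x_k)$, and (3.8) holds for some residual pairs $(x_k^*,z_k^*)$ at $(x_k,p_k,z_k)$.

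At a point with no qualified $y$, every pair in $X^*\times\Theta^+$ is residual. Such points are therefore allowed, but they are subject to the compactness requirement. The condition holds trivially if $\Omega$ is compact.

**Theorem 3.8** (existence of minimizers to SOPECs). *Assume (A1)–(A3), and let the SOPEC Palais-Smale condition hold at $(p,z_0)\in\operatorname{cl}A$. Then (1.3) has a minimizer $(\bar x,\bar z)$ with $\bar z\le z_0$.*

*Proof.* By Lemma 3.5, the condition of Definition 3.7 implies that of Definition 3.2. Apply Theorem 3.3. $\square$

The next result corrects and strengthens [2, Theorem 3.4].

**Corollary 3.9** (existence for the unperturbed problem). *Let $\Pi=\{0\}$. Suppose that the feasible set $S(0)$ is nonempty and closed, $F(S(0))$ is quasibounded from below, and (3.5) holds. Let $K\subset X$ be compact, possibly empty, and assume the following.*

(a) *For every $x\in S(0)\setminus K$ and $z\in F(x)$ there is a qualified point $y(x,z)$, for instance one as in Proposition 3.6(iii).*

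(b) *The Palais-Smale condition associated with (3.4) holds for sequences with $x_k\notin K$ and $y_k=y(x_k,z_k)$.*

*Then (A1)–(A3) and the SOPEC Palais-Smale condition at all points hold for every $e^*\in\Theta^+$ not vanishing on $\Theta$. In particular, below every feasible value of (1.1) there is a Pareto value.*

*Proof.* Assumptions (A1)–(A3) were verified after their statement. Take a sequence as in Definition 3.7. If $x_k\in K$ infinitely often, it has a convergent subsequence.

Otherwise, for large $k$, write (3.10) at $y(x_k,z_k)$. By (3.8) we have $\liminf\langle z_k^*,\xi\rangle\ge1$, so $\|z_k^*\|$ is eventually bounded away from zero. Dividing by $\|z_k^*\|$ gives (3.4) with left-hand sides tending to zero. Now (b) provides a convergent subsequence, and Theorem 3.8 gives the last assertion. $\square$

## 4. Necessary optimality conditions for SOPECs

We now show that minimizers with exact multipliers approximately dominate all feasible values. Again we begin with geometric constraints.

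**Theorem 4.1** (stationary minimizers under geometric constraints). *Assume (A1)–(A3) for (3.6). Let the Palais-Smale condition hold at all points of a neighborhood $U$ of $(\bar p,\bar z)\in A$.*

(i) *There are parameters $p_k\to\bar p$, Pareto values $z_k\in\operatorname{Min}F(S(p_k))$ with $d_{\bar z}(z_k)\to0$, and pairs $(p_k^*,z_k^*)\in\Pi^*\times\Theta^+$ with $\langle z_k^*,\xi\rangle\ge1$ such that*

$$(0,p_k^*,-z_k^*)\in\hat N((x,p_k,z_k);E)\quad\text{whenever }x\in S(p_k)\text{ and }z_k\in F(x).\tag{4.1}$$

(ii) *Suppose also that $F$ is upper semicontinuous with compact values and that $\bar z\in\operatorname{Min}F(S(\bar p))$. Then one can arrange in addition that $z_k\to\bar z$ and $z_k^*\in e^*+\Theta^+$.*

*Proof.* (i) Define
$$\psi(p,z):=\inf\{t\in\mathbb R:(p,z+t\xi)\in\operatorname{cl}A\}.$$
By (A2), $\psi(p,z)\ge m-\langle e^*,z\rangle$. The set $\operatorname{cl}A$ is invariant under adding $(0,\theta)$ with $\theta\in\Theta$. Hence
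$$\{\psi\le t\}=\operatorname{cl}A-(0,t\xi)\quad\text{for all }t\in\mathbb R.$$
Thus $\psi$ is proper and lower semicontinuous, $\bar t:=\psi(\bar p,\bar z)\le0$, and

$$\psi(p,z+t\xi)=\psi(p,z)-t.\tag{4.2}$$

By (F3), there are $(p_k,u_k)\to(\bar p,\bar z)$ with $t_k:=\psi(p_k,u_k)\to\bar t$ at which $\psi$ has Fréchet subgradients $(p_k^*,-z_k^*)$. Testing in the directions $(0,\pm\xi)$ and using (4.2) gives $\langle z_k^*,\xi\rangle=1$.

Put $s_k:=u_k+t_k\xi$. By (4.2), $\psi(p_k,s_k)=0$ and $(p_k^*,-z_k^*)$ is also a Fréchet subgradient at $(p_k,s_k)$. Since $\psi\le0$ on $\operatorname{cl}A$, we get

$$(p_k^*,-z_k^*)\in\hat N((p_k,s_k);\operatorname{cl}A).\tag{4.3}$$

We have $s_k\le s_k-\bar t\xi$ and $s_k-\bar t\xi\to\bar z$. So for large $k$ the Palais-Smale condition holds at $(p_k,s_k-\bar t\xi)$, and hence at $(p_k,s_k)$. Theorem 3.3 gives $z_k\in\operatorname{Min}F(S(p_k))$ with $z_k\le s_k$. It follows that
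$$d_{\bar z}(z_k)\le\|s_k-\bar t\xi-\bar z\|\to0.$$

Because $s_k-z_k\in\Theta$, the affine mapping $(x,p,z)\mapsto(p,z+s_k-z_k)$ sends $E$ into $\operatorname{cl}A$. It sends each $(x,p_k,z_k)$ to $(p_k,s_k)$. Lemma 2.1 and (4.3) now give (4.1), which also shows that $z_k^*\in\Theta^+$.

(ii) We add $e^*$ as a further objective. Let
$$\tilde F(x):=\{(z,\langle e^*,z\rangle):z\in F(x)\},\qquad\tilde\Theta:=\Theta\times\mathbb R_+,$$
and take $\tilde e^*:=(0,1)$ and $\tilde\xi:=(0,1)$. Since $e^*\in\Theta^+$, the minimizers for $\tilde F$ correspond exactly to those for $F$. Let $\tilde E$ be the analogue of $E$ for $\tilde F$.

The set $\tilde E$ is closed. Indeed, let $(x_j,p_j,u_j,t_j)\in\tilde E$ converge to $(x,p,u,t)$. Choose $z_j\in F(x_j)$ with $z_j\le u_j$ and $\langle e^*,z_j\rangle\le t_j$. Along a subsequence, $z_j\to z\in F(x)$. Then $z\le u$ and $\langle e^*,z\rangle\le t$, while $x\in S(p)$ by (A1). Assumption (A2) for $\tilde F$ is immediate, and (A3) follows from the compactness of its values.

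The linear mapping $(x,p,z)\mapsto(x,p,z,\langle e^*,z\rangle)$ sends $E$ into $\tilde E$. For $(x,p,z)\in E$, Lemma 2.1 therefore gives the implication

$$\begin{aligned}&(x^*,p^*,-u^*,-\tau)\in\hat N((x,p,z,\langle e^*,z\rangle);\tilde E)\\&\qquad\Longrightarrow\ (x^*,p^*,-(u^*+\tau e^*))\in\hat N((x,p,z);E).\end{aligned}\tag{4.4}$$

Here necessarily $u^*\in\Theta^+$, and so
$$\operatorname{dist}(u^*+\tau e^*,e^*+\Theta^+)\le\max\{0,1-\tau\}\,\|e^*\|.$$
Along a PS sequence for $\tilde F$ at $(p,z,t)$ we have $\liminf\tau_k\ge1$. By (4.4), such a sequence gives a PS sequence for $F$ at $(p,z)$. Thus $\tilde F$ satisfies the Palais-Smale condition on $U\times\mathbb R$.

Apply (i) to $\tilde F$ at $(\bar p,\bar z,\langle e^*,\bar z\rangle)$. The resulting multipliers $(u_k^*,\tau_k)$ have $\tau_k\ge1$. By (4.4), we obtain (4.1) with
$$z_k^*:=u_k^*+\tau_ke^*\in e^*+\Theta^+.$$

It remains to prove that $z_k\to\bar z$. Choose $x_k\in S(p_k)$ with $z_k\in F(x_k)$. Then $(x_k,p_k,z_k)$ is a PS sequence at $(\bar p,\bar z)$. Every subsequence therefore has a further subsequence along which $x_k\to\hat x$ and $z_k\to\hat z\in F(\hat x)$. By (A1), $\hat x\in S(\bar p)$. Since $d_{\bar z}(\hat z)=0$, we have $\hat z\le\bar z$, and minimality gives $\hat z=\bar z$. $\square$

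We can now state the main result.

**Theorem 4.2** (existence and density of stationary minimizers to SOPECs). *Consider the family (1.3) with closed data and $p\in\Pi$. Assume (A1)–(A3), and let the SOPEC Palais-Smale condition hold near $(\bar p,\bar z)\in A$. Then for every $\varepsilon>0$ there are $p\in\Pi$, a Pareto value $z$ of (1.3), and $z^*\in\Theta^+$ with*
$$\|p-\bar p\|<\varepsilon,\qquad\operatorname{dist}(z,\bar z-\Theta)<\varepsilon,\qquad\langle z^*,\xi\rangle\ge1,$$
*having the following property. For every minimizer $(x,z)$ with this value and every qualified $y$, there is $y^*\in Y^*$ such that*

$$0\in D^*\mathcal E_F(x,z)(z^*)+D^*G(x+b,y)(y^*)+D^*Q(x+c,v-y)(y^*)+N(x+a;\Omega),\tag{4.5}$$

*where the constructions are those specified after (3.10).*

*If $F$ is upper semicontinuous with compact values and $\bar z$ is a Pareto value for $\bar p$, one can also arrange that $\|z-\bar z\|<\varepsilon$ and $z^*\in e^*+\Theta^+$.*

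*Proof.* By Lemma 3.5, the Palais-Smale condition of Definition 3.2 holds near $(\bar p,\bar z)$. Apply Theorem 4.1 and take $k$ large. A second application of Lemma 3.5, now to the normal (4.1), gives (4.5). $\square$

The theorem has content when qualified points exist. The next two corollaries cover such situations.

**Corollary 4.3** (multipliers for arbitrary ordering cones). *Let the assumptions of Corollary 3.9 hold with $K=\emptyset$. Then for every feasible value $\bar z$ of (1.1) and every $\varepsilon>0$ there is a minimizer $(x,z)$ with $\operatorname{dist}(z,\bar z-\Theta)<\varepsilon$ such that*
$$0\in\partial_MF(x,z)+D_N^*G(x,y)(y^*)+D_N^*Q(x,-y)(y^*)+N(x;\Omega)$$
*holds with a suitable $y^*$ for every qualified $y$, in particular for $y=y(x,z)$. One cost multiplier $z^*$ serves for all these $y$.*

*Suppose in addition that $F$ is upper semicontinuous with compact values and that some element of $Z^*$ is strictly positive on $\Theta\setminus\{0\}$. Then the Pareto values for which this rule holds with a strictly positive $z^*$ are norm dense in $\operatorname{Min}F(S(0))$. In particular, they include every isolated Pareto value.*

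*Proof.* Corollary 3.9 verifies the assumptions of Theorem 4.2 with $\Pi=\{0\}$. Divide (4.5) by $\|z^*\|$. For the second assertion, choose $e^*$ strictly positive. $\square$

**Corollary 4.4** (multipliers without qualification conditions). *Let the assumptions of Theorem 4.2 hold.*

(i) *If $\Pi=P$, then (4.5) holds with Fréchet coderivatives and Fréchet normals for every $y\in G(x+b)\cap(v-Q(x+c))$.*

(ii) *If $\Pi=P_Y$ and the conditions of Proposition 3.6(ii) hold at all feasible points, then $a=b=c=0$ and (4.5) holds with mixed coderivatives for every $y\in G(x)\cap(v-Q(x))$.*

*Proof.* By Proposition 3.6, all these points $y$ are qualified. $\square$

The Palais-Smale condition in Corollary 4.4 involves translated problems, so it is a different assumption from the one in [2]. Translations and qualification cannot both be omitted: the problem of minimizing $x$ subject to $x^2=0$ admits no nonzero cost multiplier.

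The next example shows that "dense" in Corollary 4.3 cannot be replaced by "all" or by "almost all".

**Example 4.5** (stationary minimizers may have small measure). Let $X=Y=\mathbb R$, $G=Q\equiv\mathbb R$, $\Omega=[0,1]$, $Z=\ell^2$, and $\Theta=\ell^2_+$. Fix $\varepsilon>0$ and enumerate the rationals in $(0,1)$ as $r_1,r_2,\dots$. Let $J_n$ be the closed interval with center $r_n$ and length $2^{-n}\varepsilon$. Choose smooth nondecreasing functions $h_n$ equal to $0$ to the left of $J_n$ and to $1$ to its right. Put
$$f_0(t):=t,\qquad f_n(t):=\alpha_n\big(t/2-h_n(t)\big)\quad(n\ge1),$$
where $\alpha_n>0$ and $\sum_n\alpha_n(1+\sup|h_n'|)<\infty$. Then $F=f=(f_n)_{n\ge0}$ is of class $C^1$, and all assumptions of Corollary 4.3 hold.

Let $0\le s<t\le1$. Then $f_0(s)<f_0(t)$. Some interval $J_n$ lies in $(s,t)$, and for this index $f_n(s)>f_n(t)$. Hence every feasible point gives a Pareto minimizer.

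For $t\in(0,1)$, rule (1.2) says that $\langle z^*,f'(t)\rangle=0$ for some nonzero $z^*\in\ell^2_+$. Outside $\bigcup_nJ_n$ all coordinates of $f'(t)$ are positive, so this is impossible. Thus the rule holds only on a set of measure at most $\varepsilon$.

**Remark 4.6** (infinite-dimensional variational inequalities). Estimate (3.11) is strictly weaker than (3.1)–(3.3). Let $X_1$ and $X_2=Y$ be infinite-dimensional Hilbert spaces, and let $\Omega=\Omega_1\times X_2$ with $\Omega_1$ nonempty and compact. For $x=(\mu,s)\in X_1\times X_2$, put
$$G(\mu,s):=Rs-B\mu,\qquad Q(\mu,s):=Q_0(s),$$
where $B$ and $R$ are bounded linear operators, $R$ is coercive, and $Q_0$ is maximal monotone. Let $F=f$ be single-valued and locally Lipschitzian.

The graph of $G$ is a subspace of infinite codimension, so it is nowhere SNC. The same is true of $\Omega$. Indeed, let $\{e_k\}$ be orthonormal in $X_1$ and let $\bar\mu\in\Omega_1$. The minimizers $\mu_k$ of $\|\mu-\bar\mu\|^2-\langle e_k,\mu-\bar\mu\rangle$ on $\Omega_1$ tend to $\bar\mu$. The Fréchet normals $e_k-2(\mu_k-\bar\mu)$ at these points are weakly null but not norm null. Hence requirement (3.3) fails everywhere.

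On the other hand, $(R+Q_0)^{-1}$ is everywhere defined and Lipschitz continuous. For $w\in\Gamma$ with $x_i=(\mu_i,s_i)$ we have
$$\|Rs_3+y_3-B\mu_1\|=O(\|Lw\|).$$
So the feasible point $(\mu_1,(R+Q_0)^{-1}B\mu_1)$ is within $O(\|Lw\|)$ of $x_0$. Since $f$ is locally Lipschitzian, (3.11) holds with $\Pi=\{0\}$. The feasible set is compact, and therefore Corollary 4.3 applies to this problem for every closed, convex, and pointed cone $\Theta\ne\{0\}$.
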